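# Counting the Cases in Quadratic Fractional Optimization with One Quadratic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a ratio of two quadratic functions of $n$ variables subject to one quadratic constraint, which need not be convex. We assume that the constraint is strictly feasible and that, after homogenization, the denominator is positive on the feasible cone. We ask how many cases a solution method must distinguish if its output is continuous in the data within each case. For every $\varepsilon>0$, exactly $2n+1$ cases are needed to find an $\varepsilon$-solution. The upper bound comes from an explicit rounding of a semidefinite relaxation. The lower bound holds already for total least squares, and even if the solution of the Charnes-Cooper reformulation is required only up to sign. When the homogenized constraint is nonsingular with one negative eigenvalue, ignoring the sign does help. For $n\ne1,3,7$, the number of cases is then one plus the least dimension of a Euclidean space in which $\mathbb{RP}^n$ immerses, for exact as well as approximate solutions.

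**Keywords:** Quadratic fractional optimization, Semidefinite optimization relaxation, Topological complexity, Immersions of projective spaces.

**2020 Mathematics subject classification:** 90C32, 90C22, 55M30, 57R42.

## 1. Introduction

Ratios of quadratic functions are minimized in data fitting, signal processing and portfolio selection. A basic example is constrained Total Least Squares (TLS),
$$\min_{x\in\mathbb R^n}\ \frac{\|Ax-b\|^2}{1+\|x\|^2}\qquad\text{s.t.}\quad \|Lx\|^2\le\beta .$$
Such problems are nonconvex, but their optimal values can be found by semidefinite optimization (SDO). Beck and Teboulle proved this, under an attainment condition, for a possibly degenerate ellipsoid [3], and later studied nonconvex constraints [4]. Salahi and Fallahi [9] treated a strictly convex constraint. They homogenize the problem by a Charnes-Cooper transformation, observe that the new variables matter only up to a common sign, and extract a minimizer by a rank one decomposition in the manner of Sturm and Zhang [12]. They close by asking about weaker conditions. Nguyen, Sheu and Xia [7] gave an SDO approach for general one- and two-sided quadratic constraints.

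The extraction of a minimizer from the relaxation involves choices, such as which case of complementarity holds and which term of the decomposition is kept. Smale [11] showed that in polynomial root finding some branching of this kind is forced by topology, and bounded it from below by the Schwarz genus [10]. We know of no published work on the corresponding question for fractional optimization.

In this paper we study the problem
$$\inf_{x\in\mathbb R^n}\ \frac{x^TA_1x+b_1^Tx+c_1}{x^TA_2x+b_2^Tx+c_2}\qquad\text{s.t.}\quad x^TA_3x+b_3^Tx+c_3\le0, \tag{QFO}$$
where $n\ge1$ and the $A_i$ are symmetric. We ask: *into how many cases must the data be divided so that a solution depends continuously on the data in each case, and what is gained from the sign symmetry of the Charnes-Cooper transformation?*

We assume strict feasibility and positivity of the homogenized denominator on the feasible cone. Under the strict convexity assumption of [9], $n+1$ cases suffice (Remark 5.4). Without it, the answers for every $\varepsilon>0$ are as follows.

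| Homogenized constraint matrix | $\varepsilon$-solution $x\in\mathbb R^n$ | Homogenized $\varepsilon$-solution up to sign |
|---|---|---|
| arbitrary | $2n+1$ | $2n+1$ |
| nonsingular, one negative eigenvalue | $2n+1$ | $\mathrm{TC}(\mathbb{RP}^n)$ |

Here $\mathrm{TC}(\mathbb{RP}^n)$ is the topological complexity of real projective space, which Farber, Tabachnikov and Yuzvinsky [5] related to immersions, building on [1]. The last entry is also valid for $\varepsilon=0$. Thus evaluating it for all $n$ is equivalent to the classical immersion problem for projective spaces. The value $2n+1$ in the first column also holds for every fixed nonsingular indefinite inertia.

Section 2 gives the homogenized problem and the definitions. Section 3 rounds an SDO relaxation with $2n+1$ continuous formulas, and Section 4 proves the matching lower bounds. Section 5 treats one negative eigenvalue.

## 2. Homogenization

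We write $M[v]=v^TMv$, $M\bullet X=\mathrm{Tr}(MX)$ and $\hat x=(1,x)$. Norms are Euclidean for vectors and spectral for matrices. As in [9], put
$$M_{i-1}=\begin{bmatrix}c_i&b_i^T/2\\ b_i/2&A_i\end{bmatrix},\qquad i=1,2,3 .$$
The Charnes-Cooper variable $v=(z,y)=\hat x/\sqrt{M_1[\hat x]}$ leads to
$$\min\ M_0[v]\qquad\text{s.t.}\quad M_1[v]=1,\quad M_2[v]\le0. \tag{2.1}$$
Since $v$ and $-v$ are equally good, a solution of (2.1) up to sign is a line through the origin, that is, a point of $\mathbb{RP}^n$.

For $d=(M_0,M_1,M_2)$ let $\mathcal K_d=\{v\ne0: M_2[v]\le0\}$ and $r_d(v)=M_0[v]/M_1[v]$. Let $\mathcal D$ be the class of all $d$ such that

- **(A1)** $M_2[v]<0$ for some $v$;
- **(A2)** $M_1[v]>0$ for all $v\in\mathcal K_d$.

This class contains the problems of [9]. It also contains TLS with any strictly feasible quadratic constraint, which is the case $M_1=I$, $M_0\succeq0$. For $1\le q\le n$, let $\mathcal D_q\subset\mathcal D$ be the subclass in which $M_2$ is nonsingular with exactly $q$ negative eigenvalues.

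**Lemma 2.1.** *For $d\in\mathcal D$, the minimum $\mathrm{val}(d)$ of $r_d$ on $\mathcal K_d$ is attained. It equals the infimum of $r_d$ on $\{v:M_2[v]<0\}$ and the optimal value of (QFO), and it is continuous on $\mathcal D$.*

*Proof.* Attainment follows from (A2) and compactness of the unit sphere. Let $v\in\mathcal K_d$, and choose $u$ with $M_2[u]<0$ and $v^TM_2u\le0$. Then $M_2[v+tu]<0$ for $t>0$. So the open set $\{M_2[v]<0\}$ is dense in $\mathcal K_d$, and so is its part with $z\neq0$. This gives both equalities.

Strict feasibility persists under perturbation, so $\mathrm{val}$ is upper semicontinuous. If $d_j\to d$, every limit point of unit minimizers for $d_j$ lies in $\mathcal K_d$. With (A2), this gives lower semicontinuity. □

An *$\varepsilon$-solution line* is a line spanned by some $v\in\mathcal K_d$ with $r_d(v)\le\mathrm{val}(d)+\varepsilon$. A point $x\in\mathbb R^n$ is an *$\varepsilon$-solution* if $\hat x$ spans such a line.

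**Definition 2.2.** For $\mathcal C\subset\mathcal D$, let $\kappa_\varepsilon(\mathcal C)$ be the least $m$ such that $\mathcal C$ is a union of $m$ sets, on each of which there is a continuous map to $\mathbb R^n$ that returns an $\varepsilon$-solution. Define $\kappa^\pm_\varepsilon(\mathcal C)$ in the same way, with continuous maps to $\mathbb{RP}^n$ that return $\varepsilon$-solution lines.

Clearly $\kappa^\pm_\varepsilon\le\kappa_\varepsilon$. No regularity is required of the sets. Hence these numbers bound from below the number of leaves of any decision tree whose computations are continuous, whatever its tests are. They also bound from below the length of any list of continuous candidates that always contains an $\varepsilon$-solution.

## 3. SDO Relaxation and Rounding

We first treat two strict quadratic inequalities. Let $\mathcal P$ be the set of pairs $(F,G)$ of symmetric matrices of order $N=n+1$ such that $F[v]<0$ and $G[v]<0$ for some $v$.

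The next theorem replaces the rank one decomposition by $2n+1$ formulas without branching. The count comes from the fact that two hyperplanes cannot cover $2n+1$ vectors in general position in $\mathbb R^{n+1}$. This is the complement property used in phase retrieval [2].

**Theorem 3.1.** *There are continuous maps $x_0,\dots,x_{2n}:\mathcal P\to\mathbb R^n$ such that for every $(F,G)\in\mathcal P$ at least one index $i$ satisfies $F[\hat x_i]<0$ and $G[\hat x_i]<0$.*

*Proof.* Dividing by $\max\{\|F\|,\|G\|\}$, we may assume that both norms are at most $1$. Let $\Delta=\{X\succeq0:\mathrm{Tr}X=1\}$ and
$$\sigma=-\min_{X\in\Delta}\max\{F\bullet X,\ G\bullet X\}.$$
Then $0<\sigma\le1$, and $\sigma$ is continuous on $\mathcal P$. Put $\tau=\sigma/16$.

*Step 1: test vectors and constants.* Fix points $a_0,\dots,a_{2n}$ in the unit ball of $\mathbb R^n$, any $n+1$ of which are affinely independent. By compactness there is $\nu_0\in(0,1]$ such that, for every $p\in\mathbb R^N$, the inequality $|p^T\hat a_i|\ge\nu_0\|p\|$ fails for at most $n$ indices. Put
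$$g_i=\tfrac12(1,\tau a_i),\qquad \nu=\nu_0\tau/2 .$$
Then $\|g_i\|\le1$, and $|p^Tg_i|\ge\nu\|p\|$ fails for at most $n$ indices. Hence for any two vectors $p,p'$ there is an index $i$ with
$$|p^Tg_i|\ge\nu\|p\|\quad\text{and}\quad|p'^Tg_i|\ge\nu\|p'\|. \tag{3.1}$$
Define the following continuous functions of $(F,G)$, all with values in $(0,\tau]$:
$$\delta=\frac{\tau\nu^2}{N},\qquad \gamma=\frac{\nu^2\delta}{N},\qquad \rho=\tau\Big(\frac{\gamma\delta}{N}\Big)^2,\qquad \eta=\frac{\tau\rho\gamma}{2}.$$

*Step 2: the relaxation.* Let $X$ be the minimizer over $\Delta$ of
$$\max\{F\bullet X,\ G\bullet X\}+\eta\,\mathrm{Tr}(X^2).$$
It is unique by strict convexity, and therefore continuous in $(F,G)$. Since $\mathrm{Tr}(X^2)\le1$ on $\Delta$, both $F\bullet X$ and $G\bullet X$ are at most $-\sigma+\eta$. By the minimax theorem there is $t\in[0,1]$ such that
$$Z=(1-t)F+tG+\sigma I\succeq0 .$$
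Then $0\le Z\bullet X\le\eta$. We use $t$ and $Z$ only in estimates, so they need not be continuous. Put
$$D=\tfrac14\big(F-G-((F-G)\bullet X)I\big).$$
Then $\|D\|\le1$, $D\bullet X=0$, and
$$F-(F\bullet X)I=Z-(Z\bullet X)I+4tD .$$
The same identity holds for $G$ with $t-1$ in place of $t$. Consequently, for every $v$,
$$\max\{F[v],G[v]\}\le(-\sigma+\eta)\|v\|^2+Z[v]+4|D[v]|. \tag{3.2}$$

*Step 3: the candidates.* Let $R=X^{1/2}$ and $C=RDR$. Then $\mathrm{Tr}\,C=0$ and $\|C\|\le1$. Write $C=C_+-C_-$, where $C_\pm\succeq0$ are the positive and negative parts, which are continuous in $C$. For each $i$, suppressing the index, put $h=Rg_i$, $\theta=C[h]$ and
$$\alpha=\frac{\max\{-\theta,0\}}{\|C_+h\|^2+\rho},\qquad \beta=\frac{\max\{\theta,0\}}{\|C_-h\|^2+\rho},$$
$$W=(I+\alpha C_++\beta C_-)^{1/2},\qquad v=RWh .$$
The vector $v$ is continuous on $\mathcal P$. Since $W\succeq I$,
$$\|v\|\ge g_i^Tv=h^TWh\ge\|h\|^2. \tag{3.3}$$
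Since $W$ commutes with $C$, we have $D[v]=\theta+\alpha\|C_+h\|^2-\beta\|C_-h\|^2$. This equals $\theta\rho/(\|C_+h\|^2+\rho)$ if $\theta\le0$, and $\theta\rho/(\|C_-h\|^2+\rho)$ if $\theta\geq0$. Thus
$$|D[v]|\le\frac{\rho\,\|C\|\,\|h\|^2}{\min_\pm\|C_\pm h\|^2+\rho}. \tag{3.4}$$
Moreover $0\preceq RZR\preceq\eta I$ and $W^2\preceq(1+1/\rho)I$, so
$$Z[v]\le 2\eta\|h\|^2/\rho=\tau\gamma\|h\|^2. \tag{3.5}$$

*Step 4: one candidate is good.* We claim that for some $i$,
$$\|h\|^2\ge\gamma\quad\text{and}\quad|D[v]|\le\tau\|v\|^2. \tag{3.6}$$

Suppose first that $\|C\|\le\delta$. Let $p$ be a unit eigenvector of $X$ for its largest eigenvalue, which is at least $1/N$. Choose $i$ with $|p^Tg_i|\ge\nu$. Then $\|h\|^2=X[g_i]\ge\nu^2/N\ge\gamma$. By (3.4) and (3.3),
$$|D[v]|\le\delta\|h\|^2\le\delta\|v\|^2/\|h\|^2\le\tau\|v\|^2 .$$

Suppose now that $\|C\|>\delta$. Since $C$ has trace zero, its extreme eigenvalues $\lambda_+$ and $-\lambda_-$ satisfy $\lambda_\pm\ge\delta/N$. Let $\xi_\pm$ be corresponding unit eigenvectors and $p_\pm=R\xi_\pm$. Then
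$$\|p_\pm\|^2\ge|D[p_\pm]|=\lambda_\pm\ge\delta/N .$$
Choose $i$ by (3.1) for $p_+$ and $p_-$. We get $(\xi_\pm^Th)^2=(p_\pm^Tg_i)^2\ge\gamma$. Hence $\|h\|^2\ge\gamma$ and $\|C_\pm h\|^2\ge\gamma\delta^2/N^2$. By (3.4) and (3.3),
$$|D[v]|\le\frac{\rho N^2}{\gamma\delta^2}\|h\|^2=\tau\gamma\|h\|^2\le\tau\|v\|^2 .$$

This proves (3.6). For that index, (3.5) and (3.3) give $Z[v]\le\tau\|v\|^2$, and (3.2) yields
$$\max\{F[v],G[v]\}\le-10\tau\|v\|^2,\qquad\|v\|\ge\gamma. \tag{3.7}$$

*Step 5: return to $\mathbb R^n$.* For every $i$, write $v=(z,y)$. From $g_i^Tv\ge0$ we get $z\ge-\tau\|v\|$. Therefore
$$z'=z+2\tau(\|v\|+\gamma)>0,$$
and $x_i=y/z'$ is continuous on all of $\mathcal P$. For the index in (3.7), the vector $v'=(z',y)$ satisfies $\|v'-v\|\le4\tau\|v\|$. Since $\tau\le1/16$,
$$\max\{F[v'],G[v']\}\le(-10\tau+8\tau+16\tau^2)\|v\|^2<0 .$$
As $\hat x_i=v'/z'$, the proof is complete. □

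**Corollary 3.2.** *For every $\varepsilon>0$ there are $2n+1$ continuous maps $\mathcal D\to\mathbb R^n$ such that, at each $d$, at least one of them returns an $\varepsilon$-solution of (QFO). In particular, $\kappa_\varepsilon(\mathcal D)\le2n+1$.*

*Proof.* Take $F=M_0-(\mathrm{val}(d)+\varepsilon)M_1$ and $G=M_2$. By Lemma 2.1, this pair lies in $\mathcal P$ and is continuous in $d$. If $G[\hat x]<0$ and $F[\hat x]<0$, then $x$ is an $\varepsilon$-solution by (A2). For the last assertion, let the $i$th set consist of those $d$ for which the $i$th map succeeds. □

## 4. Lower Bounds

The classes $\mathcal D$ and $\mathcal D_q$ are invariant under positive scaling of $M_0$. In proving lower bounds we may therefore assume $\varepsilon<1/4$. All the instances used below have $M_1=I$ and $M_0\succeq0$, so they are TLS problems.

The following standard facts allow us to work with arbitrary sets. Part (b) is the cup product bound of Schwarz [10].

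**Lemma 4.1.** *Let $Y$ be a closed manifold. Consider real or complex line bundles over $Y$ that are given as subbundles of trivial bundles.*

*(a) If a line bundle $L$ has a continuous nowhere zero section over a subset $\Omega\subset Y$, then $L$ is trivial over an open set containing $\Omega$.*

*(b) Let $\omega_1,\omega_2$ be the first Stiefel-Whitney classes of two real line bundles, or the first rational Chern classes of two complex ones. Suppose that $\omega_1^n\omega_2^n\ne0$. If $Y$ is a union of $m$ sets, over each of which both bundles have continuous nowhere zero sections, then $m\ge2n+1$.*

*Proof.* (a) Let $s$ be the section. Each $y\in\Omega$ has an open neighbourhood $B_y$ such that $\|s(y)-s(y')\|<\|s(y')\|$ for all $y'\in\Omega\cap B_y$. Combine the constant vectors $s(y)$ by a partition of unity on $\bigcup_y B_y$, and project orthogonally onto $L$. The resulting section $\tilde s$ satisfies $\|\tilde s-s\|<\|s\|$ on $\Omega$. The set where $\tilde s\neq0$ is open and contains $\Omega$.

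(b) By (a), $Y$ is covered by open sets $U_1,\dots,U_m$ on which both classes vanish. So each class lifts to $H^*(Y,U_j)$ for every $j$. A product of $m$ of them then lifts to $H^*(Y,Y)=0$. Hence $m>2n$. □

We shall also use a simple fact about angles. If $w,h$ are unit vectors, the bisector of the smaller angle between their lines gives a unit vector $v\in\mathrm{span}\{w,h\}$ with
$$(w^Tv)^2\ge\tfrac12,\qquad (h^Tv)^2\ge\tfrac12. \tag{4.1}$$

The next theorem shows that fixing the inertia of the constraint does not save a single case.

**Theorem 4.2.** *For every $\varepsilon>0$ and $1\le q\le n$, we have $\kappa_\varepsilon(\mathcal D_q)=2n+1$.*

*Proof.* The upper bound is Corollary 3.2.

Let $Y_0$ be the manifold of triples $(\Pi,[w],[h])$, where $\Pi\subset\mathbb R^{n+1}$ is a two-dimensional subspace and $[w],[h]$ are lines in $\Pi$, spanned by unit vectors $w,h$. Let $Y\to Y_0$ be the bundle whose fibre consists of the $(q-1)$-dimensional subspaces $E\subset\Pi^\perp$. Denote by $\omega_1,\omega_2\in H^1(Y;\mathbb Z_2)$ the classes of the line bundles with fibres $[w]$ and $[h]$.

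The closed manifold $Y_0$ has dimension $2n$. Its map to $\mathbb{RP}^n\times\mathbb{RP}^n$ is a diffeomorphism over the complement of the diagonal, so it has degree one modulo $2$. The projection of a Grassmann bundle is injective on cohomology modulo $2$, by the splitting principle [6]. Therefore $\omega_1^n\omega_2^n\ne0$.

Let $P_\Pi$ and $P_E$ be the orthogonal projections. To each point of $Y$ assign the instance
$$M_0=I-hh^T+2(I-P_\Pi),\qquad M_1=I,\qquad M_2=I-2ww^T-2P_E .$$
This is a continuous map $Y\to\mathcal D_q$, and (4.1) gives $\mathrm{val}\le1/2$.

Let $v$ be a feasible unit vector. If $h^Tv=0$, then $M_0[v]\ge1$. If $w^Tv=0$, then feasibility gives $\|P_Ev\|^2\ge1/2$, and again $M_0[v]\ge1$. So every $\varepsilon$-solution $x$ has $w^T\hat x\ne0$ and $h^T\hat x\ne0$.

On the preimage in $Y$ of any one case, the vectors $(w^T\hat x)w$ and $(h^T\hat x)h$ do not depend on the signs of $w$ and $h$. They are continuous nowhere zero sections of the two line bundles. Lemma 4.1(b) completes the proof. □

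This argument uses the sign of the output. With complex parameters we can avoid that, provided the inertia is allowed to vary.

**Theorem 4.3.** *For every $\varepsilon>0$, we have $\kappa^\pm_\varepsilon(\mathcal D)=\kappa_\varepsilon(\mathcal D)=2n+1$.*

*Proof.* By Corollary 3.2, it remains to prove $\kappa^\pm_\varepsilon(\mathcal D)\ge2n+1$. Let $Y=\mathbb{CP}^n\times\mathbb{CP}^n$, with points represented by unit vectors $\zeta_1,\zeta_2\in\mathbb C^{n+1}$. Put $G_j=\mathrm{Re}(\zeta_j\zeta_j^*)$, so that $G_j[v]=|\zeta_j^*v|^2$ for real $v$. Consider
$$M_0=I-G_2,\qquad M_1=I,\qquad M_2=\tfrac14I-G_1 .$$
Each $G_j$ is positive semidefinite, of trace one and rank at most two. Its largest eigenvalue is therefore at least $1/2$. So (A1) holds, and we have a continuous map $Y\to\mathcal D$.

Applying (4.1) to leading eigenvectors of $G_1$ and $G_2$ gives a unit vector $v$ with $G_1[v],G_2[v]\ge1/4$. Thus $\mathrm{val}\le3/4$.

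Let the unit vector $v$ span an $\varepsilon$-solution line. Then $\zeta_1^*v\ne0$ by feasibility, and $\zeta_2^*v\ne0$ because $\varepsilon<1/4$. The matrix
$$(\zeta_j^*v)^2\,\zeta_j\zeta_j^T$$
depends neither on the sign of $v$ nor on the phase of $\zeta_j$. Over each case it gives a continuous nowhere zero section of the square of the tautological bundle of the $j$th factor. The Chern class $\omega_j$ of this square is twice a generator of the second integral cohomology of that factor. Hence $\omega_1^n\omega_2^n\ne0$ over $\mathbb Q$, and Lemma 4.1(b) applies. □

## 5. Constraints with One Negative Eigenvalue

We now turn to $\mathcal D_1$. Its feasible regions are the solid ellipsoids, elliptic paraboloids and two-sheeted hyperboloids, which homogenization makes indistinguishable. An example is TLS in which the normal $v$ of the fitted hyperplane must lie within an angle $\varphi\in(0,\pi/2)$ of a given line $[w]$. Here $M_2=(\cos^2\varphi)I-ww^T$.

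Let $\xi$ be the tautological line bundle over $\mathbb{RP}^n$, and let $\xi\boxtimes\xi$ be the exterior tensor product over $\mathbb{RP}^n\times\mathbb{RP}^n$. We use the following results of [5] (Theorem 12 and Corollaries 13 and 19 in the arXiv version).

- **(T1)** $\mathrm{TC}(\mathbb{RP}^n)$ is the least $m$ such that the sum of $m$ copies of $\xi\boxtimes\xi$ has a nowhere zero section.
- **(T2)** For $n=1,3,7$ it equals $n+1$. For all other $n$ it equals $k+1$, where $k$ is least such that $\mathbb{RP}^n$ immerses in $\mathbb R^k$.

Our exact method starts from the dual of the SDO relaxation of (2.1), so we first check that the dual solution is continuous.

**Lemma 5.1.** *For $d\in\mathcal D_1$ there is a unique $\mu\ge0$ such that*
$$Z=M_0-\mathrm{val}(d)M_1+\mu M_2\succeq0,$$
*and $\mu$ is continuous in $d$. A vector $v\in\mathcal K_d$ minimizes $r_d$ if and only if $Zv=0$ and $\mu M_2[v]=0$.*

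*Proof.* By (A1), the homogeneous S-lemma [8] gives such a $\mu$. For $v\in\mathcal K_d$,
$$(r_d(v)-\mathrm{val}(d))\,M_1[v]=Z[v]-\mu M_2[v],$$
and the right side is a sum of two nonnegative terms. This gives the optimality criterion.

If $\mu'$ is another multiplier and $v$ is a minimizer, then $(\mu-\mu')M_2v=0$. Since $M_2$ is nonsingular, $\mu=\mu'$. Evaluating $Z$ at a strictly feasible vector bounds $\mu$ locally. By Lemma 2.1, every limit of multipliers is a multiplier for the limiting data. Uniqueness now gives continuity. □

For a positive semidefinite matrix $S$ of order $k+1$, put
$$\Sigma(S)=\{x\in\mathbb R^k:\ \|x\|\le1,\ S\hat x=0\}.$$
The next lemma finds a suitable point of this set by elimination, with pivots on the unit sphere.

**Lemma 5.2.** *The set of $S\succeq0$ with $\Sigma(S)\ne\emptyset$ is a union of $k+1$ sets. On each of them there is a continuous choice $x(S)\in\Sigma(S)$ such that $\|x(S)\|=1$ or $\Sigma(S)=\{x(S)\}$.*

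*Proof.* At stage $j=0,\dots,k$ we have a vector $o_j$ and a $k\times(k-j)$ matrix $U_j$ with orthonormal columns, such that
$$U_j^To_j=0,\qquad \Sigma(S)\subset o_j+\mathrm{range}\,U_j .$$
We start with $o_0=0$ and $U_0=I$. Since $\Sigma(S)\neq\emptyset$, the number $t_j=(1-\|o_j\|^2)^{1/2}$ is real.

For $j<k$, form the unit vector $p=o_j+t_jU_je_1$. If $S\hat p=0$, return $p$. Otherwise the affine function $\ell(x)=\hat x^TS\hat p$ is positive at $p$ and vanishes on $\Sigma(S)$. Write $\ell(o_j+U_js)=\ell(o_j)+a^Ts$. A point $o_j+U_js$ of $\Sigma(S)$ has $\|s\|\le t_j$, and hence
$$a^T(t_je_1-s)>0,\qquad e_1^T(t_je_1-s)\ge0 .$$
So $a$ is not a nonpositive multiple of $e_1$, and $u=e_1+a/\|a\|$ is defined and nonzero.

The reflection $I-2uu^T/\|u\|^2$ sends $e_1$ to $-a/\|a\|$. Let $H$ be this matrix without its first column, and set
$$U_{j+1}=U_jH,\qquad o_{j+1}=o_j-\ell(o_j)\,U_ja/\|a\|^2 .$$
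Then $U_{j+1}^To_{j+1}=0$. The new affine subspace is the zero set of $\ell$ in the old one, so it contains $\Sigma(S)$.

If stage $k$ is reached, then $\Sigma(S)=\{o_k\}$, and we return $o_k$. All quantities at stage $j$ are continuous on the set of matrices that reach that stage. The $k+1$ possible stopping stages give the required sets. □

We can now identify the number of cases. The idea of obtaining $k+1$ local rules from an immersion in $\mathbb R^k$ is taken from the motion planner in [5, Theorem 22].

**Theorem 5.3.** *For every $\varepsilon\ge0$, we have $\kappa^\pm_\varepsilon(\mathcal D_1)=\mathrm{TC}(\mathbb{RP}^n)$.*

*Proof. Lower bound.* As in Section 4, assume $\varepsilon<1/4$. To $([w],[h])\in\mathbb{RP}^n\times\mathbb{RP}^n$, with $w,h$ unit vectors, assign
$$M_0=I-hh^T,\qquad M_1=I,\qquad M_2=I-2ww^T .$$
By (4.1), $\mathrm{val}\le1/2$. If the unit vector $v$ spans an $\varepsilon$-solution line, then $w^Tv\ne0$ and $h^Tv\ne0$. The matrix
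$$(w^Tv)(h^Tv)\,wh^T$$
does not depend on the signs of $v$, $w$ and $h$. Over each case it is a continuous nowhere zero section of $\xi\boxtimes\xi$.

If there are $m$ cases, Lemma 4.1(a) gives a cover by $m$ open sets over which this bundle is trivial. Multiplying the trivializing sections by a partition of unity gives a nowhere zero section of the sum of $m$ copies. By (T1), $m\ge\mathrm{TC}(\mathbb{RP}^n)$.

*Upper bound.* It suffices to treat $\varepsilon=0$. Let $k=\mathrm{TC}(\mathbb{RP}^n)-1$. We first construct $(k+1)\times(n+1)$ matrices $V(w)$, continuous in the unit vector $w$, such that
$$V(w)^TV(w)=I,\qquad V(-w)=-V(w),\qquad\text{the first row of }V(w)\text{ is }w^T. \tag{5.1}$$

For $n=1,3,7$ we have $k=n$. Take the matrix of $v\mapsto v\bar w$ in the complex numbers, quaternions or octonions.

For other $n$, (T2) gives an immersion $\mathbb{RP}^n\to\mathbb R^k$. Regard it as an even map on $\mathbb R^{n+1}\setminus\{0\}$ that is homogeneous of degree zero. Its Jacobian $\Gamma(w)$ is odd in $w$ and has kernel $\mathbb Rw$. Then
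$$V(w)=\begin{bmatrix}w^T\\ \Gamma(w)\end{bmatrix}\big(ww^T+\Gamma(w)^T\Gamma(w)\big)^{-1/2}$$
satisfies (5.1), because the second factor is even in $w$ and fixes $w$.

Now let $d\in\mathcal D_1$ and $T=(M_2^2)^{1/4}$. Then $T^{-1}M_2T^{-1}=I-2ww^T$, where $w$ is a unit eigenvector for the negative eigenvalue of $M_2$. It is determined up to sign, and locally it can be chosen continuously. With $V=V(w)$ and $Z$ from Lemma 5.1, define
$$S=VT^{-1}ZT^{-1}V^T+(I-VV^T)\succeq0 .$$
By (5.1), $S$ does not depend on the sign of $w$. Hence it is continuous on all of $\mathcal D_1$.

Let $J=\mathrm{diag}(-1,I_k)$. By (5.1), $V^TJV=I-2ww^T$. So $v\mapsto VTv$ is an isomorphism from $\ker Z$ to $\ker S$ with
$$J[VTv]=M_2[v].$$
Thus the points $x\in\Sigma(S)$ correspond bijectively to the lines spanned by vectors of $\mathcal K_d\cap\ker Z$, through $v=T^{-1}V^T\hat x$. Moreover, $\|x\|=1$ exactly when $M_2[v]=0$. By Lemma 5.1 every optimal line occurs among these lines, so $\Sigma(S)\ne\emptyset$.

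Apply Lemma 5.2 and return the line spanned by $T^{-1}V^T\hat x(S)$. This line does not depend on the sign of $w$, so it is continuous on each of the $k+1$ cases. If $\|x(S)\|=1$, it is optimal by Lemma 5.1. Otherwise it is the only line that can be optimal, and an optimal line exists. □

The values for small $n$, from [5], compare with Theorem 4.2 as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\kappa_\varepsilon(\mathcal D_1)$ | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 | 21 | 23 | 25 |
| $\kappa^\pm_\varepsilon(\mathcal D_1)$ | 2 | 4 | 4 | 8 | 8 | 8 | 8 | 16 | 16 | 17 | 17 | 19 |

By [5, Corollaries 14 and 21], ignoring the sign always saves at least one case on $\mathcal D_1$. It saves exactly one when $n$ is a power of two, and the saving is unbounded as $n$ varies.

**Remark 5.4.** For comparison, suppose that $A_3\succ0$ and $c_3<0$, as in [9]. Then $d\in\mathcal D_1$, and every vector of $\mathcal K_d$ has a nonzero first coordinate. So $w$ can be chosen continuously with positive first coordinate, and $V$ need not be odd. We may take $k=n$ and $V=2uu^T/\|u\|^2-I$ with $u=w+(1,0,\dots,0)$. The same proof then returns an exact minimizer $x\in\mathbb R^n$ using $n+1$ cases.

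## 6. Conclusions

Under (A1) and (A2), finding an $\varepsilon$-solution of (QFO) with $\varepsilon>0$ takes exactly $2n+1$ continuous cases, and an explicit rounding of an SDO relaxation attains this number. On the whole class, the sign symmetry of the Charnes-Cooper transformation saves nothing. When the homogenized constraint is nonsingular with one negative eigenvalue, it lowers the number to $\mathrm{TC}(\mathbb{RP}^n)$, which is also attained for exact solutions. We have not determined $\kappa^\pm_\varepsilon(\mathcal D_q)$ for $2\le q\le n$. We also do not know whether $2n+1$ cases suffice for exact solution lines on all of $\mathcal D$.
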